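# Bandwidth selection for kernel estimators of level sets and highest density regions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian-kernel estimators of density level sets and highest density regions (HDRs) in $\mathbb R^d$, under symmetric difference loss, when $d$ grows with the sample size $n$. We assume that the log-density has bounded Hessian and that its Gaussian tilts satisfy a dimension-free Poincaré inequality. This covers well-conditioned log-concave densities with full bandwidth matrices, and many multimodal product densities with diagonal ones.

We show that shrinking a bandwidth matrix of large effective rank below a critical scale does not change, asymptotically, how the estimator orders points. If the level is set by a leave-one-out quantile, every sufficiently small well-conditioned bandwidth, and also the nearest neighbor rule, has HDR risk $O(n^{-2/d})+o(1)$ with dimension-free constants. For some log-concave densities, no bandwidth matrix of diverging effective rank improves this order. For independent coordinates and diagonal matrices of diverging effective rank we find the exact limiting risk. In contrast, the plug-in estimator of a level set of fixed probability content is consistent for some bandwidth if and only if $n^{1/d}/d^{1/8}\to\infty$. All bandwidths are nonrandom, but they may depend on the density.

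## 1 Introduction

A standard way to flag unusual observations is to estimate the region where the density of the usual ones is large. The data in such problems often have many coordinates, while the theory of kernel methods for this task treats the dimension as fixed.

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$ and density $f_0$ on $\mathbb R^d$. The *level set* (LS) at height $\ell$ is $\mathcal L(\ell)=\{f_0\ge \ell\}$. For $\tau\in(0,1)$ and a function $g$, let $\mathcal L_\tau[g]=\{g\ge \ell\}$, where $\ell$ is the largest number with $\mu(g\ge\ell)\ge1-\tau$. The *highest density region* is $\mathcal L_\tau=\mathcal L_\tau[f_0]$, and we call its level $f_{\tau,0}$.

Write $\phi_H$ for the $N(0,H)$ density. The kernel density estimator (KDE) and its mean are
$$\hat f_H(x)=\frac1n\sum_{i=1}^n\phi_H(x-X_i),\qquad f_H=f_0*\phi_H .$$
The plug-in LS estimator is $\hat{\mathcal L}_H(\ell)=\{\hat f_H\ge\ell\}$. For an HDR the level must be estimated, and we consider two ways to do so.

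- The *plug-in* region $\hat{\mathcal L}_{\tau,H}$ is the super-level set of $\hat f_H$ that has $\hat f_H$-probability $1-\tau$.
- The *calibrated* region $\check{\mathcal L}_{\tau,H}$ uses as its level the $\lceil n(1-\tau)\rceil$th largest of the leave-one-out values $\hat f_H^{(-i)}(X_i)$.

Quantile rules of the second kind go back to Hyndman (1996); see also Cadre, Pelletier and Pudlo (2013) and Lei, Robins and Wasserman (2013). Zhao and Saligrama (2009) use them with nearest neighbor distances.

For fixed $d$, rates for LS estimation were obtained by Polonik (1995), Tsybakov (1997) and Rigollet and Vert (2009), and limit theorems by Cadre (2006) and Mason and Polonik (2009). Samworth and Wand (2010) expanded the HDR risk for $d=1$ and minimized the expansion to select a bandwidth. Doss and Weng (2018) did this for LSs and HDRs with bandwidth matrices and any fixed $d\ge2$, and Qiao (2020) treated LSs under related losses. In these expansions the best bandwidth balances bias against variance, and both problems have risk of order $n^{-2/(d+4)}$. Doss and Weng reduce their data to two principal components. They leave open how to combine HDRs with dimension reduction, and how the ways of estimating the level compare.

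Here we let $d$ grow. Under the assumptions of Subsection 2.2 we find the following.

1. Each $H$ has a nonrandom *equivalent bandwidth* $\bar H=tH$ with $t\ge1$. If $n$ and the effective rank of $\bar H$ are large, then $\log\hat f_H$ is close to an increasing affine function of $\log f_{\bar H}$. All small multiples of a given matrix have the same equivalent bandwidth.
2. For small well-conditioned $H$, the calibrated HDR risk is $O(n^{-2/d})+o(1)$. For certain densities this order cannot be improved by full matrices of diverging effective rank.
3. The best LS risk has order $\min(1,\sqrt d\,n^{-4/d})$ as long as $dn^{-4/d}\ge\log^3d$. So level sets need about $d^{d/8}$ observations, whereas $e^{O(d)}$ suffice for an HDR at any fixed accuracy.
4. For independent coordinates and diagonal $H$ of diverging effective rank, the limiting HDR risk is an explicit function of one correlation coefficient.

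The closest earlier work is that of Biroli and Mézard (2024). They analyzed KDEs with scalar bandwidth and $n=e^{\alpha d}$ through the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). They found the transition below which a few observations dominate the estimator, and it is the transition that defines $\bar H$. HDR estimation depends on how $\log\hat f_H$ varies between test points. That variation is of order $\sqrt d$, against a leading term of order $d$.

For product measures, expansions of the required precision for the probability of a ball are known in lossy source coding (Yang and Zhang, 1999; Dembo and Kontoyiannis, 2002). They are close to the nearest neighbor case of item 1 for i.i.d. coordinates. Our proof needs no independence and allows every $n$ and general matrices.

Section 2 states the risk results, Section 3 treats the choice of bandwidth and level, and Section 4 is a discussion. The theorems are proved in Appendix A, the remaining results in Appendix B, and the lemmas in Appendix C.

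## 2 Asymptotic risk results

### 2.1 Notation

Throughout, $n\ge3$, and $X\sim\mu$ is independent of the sample. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p(\mu)$ norm. A scalar bandwidth is written $H=hI$, so $h$ is a variance. The risks are
$$\mathrm{HDR}(H)=E\,\mu(\mathcal L_\tau\,\triangle\,\check{\mathcal L}_{\tau,H}),\qquad \mathrm{LS}(H)=E\,\mu\{\mathcal L_\tau\,\triangle\,\hat{\mathcal L}_H(f_{\tau,0})\}.$$
In the second, the true level is given to the estimator.

For positive semidefinite $A$, the *tilt* $\pi_{x,A}$ is the probability measure proportional to $e^{-(y-x)'A(y-x)/2}\mu(dy)$. Put
$$J(H)=E\,\mathrm{KL}(\pi_{X,H^{-1}}\,\|\,\mu).$$
Under our assumptions $s\mapsto J(sH)$ decreases continuously from $\infty$ to $0$ (Lemma A.1). Define
$$t=\min\{s\ge1: J(sH)\le\log n\},\qquad \bar H=tH,$$
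and
$$B=(I+\bar H)^{-1},\quad D=\operatorname{tr}B^2,\quad r=\frac{D}{\|B\|^2},\quad m=\min(r,\log n),\quad \varepsilon=\frac{\log^2(2+m)}{\sqrt m}.$$
We call $r$ the *effective rank*. If $H$ has eigenvalues $\lambda_j$, then $d\ge r\ge\sum_j(\lambda_{\min}/\lambda_j)^2$. A bounded condition number, which Doss and Weng assume, therefore gives $r\asymp d$.

The *nearest neighbor region* with shape $H$ is $\{x:\min_i(x-X_i)'H^{-1}(x-X_i)\le\hat q\}$, where $\hat q$ is the $\lceil n(1-\tau)\rceil$th smallest leave-one-out value of this minimum. We regard it as the calibrated region at scale zero, with $t=\infty$ and with $\bar H$ the multiple of $H$ for which $J(\bar H)=\log n$. All results on calibrated regions include this case.

### 2.2 Assumptions

Let $\mathcal A$ be either the cone of all positive semidefinite matrices or the cone of diagonal ones. Bandwidths range over the set $\mathcal S$ of its positive definite members.

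**Assumption D1.**

1. $f_0=e^{-V}$, where $V\in C^2$, $\|\nabla^2V\|\le\kappa$ and $EX=0$.
2. For all $x$ and all $A\in\mathcal A$, the tilt $\pi=\pi_{x,A}$ satisfies $\operatorname{Var}_\pi g\le E_\pi|\nabla g|^2$ for locally Lipschitz $g$.

**Assumption D2a.** $\nabla^2V\succeq I$.

**Assumption D2b.** The coordinates of $X$ are independent and $\mathcal A$ is the diagonal cone.

The zero mean and the Poincaré constant $1$ only fix location and scale. By the Brascamp–Lieb inequality, D2a implies part 2 of D1 for the full cone.

Under D2b, Assumption D1 holds after centering and rescaling if the marginal potentials have bounded second derivatives and are bounded perturbations of strongly convex functions, uniformly in the coordinate. This follows from the perturbation and tensorization properties of the Poincaré inequality (Bakry, Gentil and Ledoux, 2014). An example is the product of $d$ copies of any finite normal mixture, which can have exponentially many modes.

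Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\kappa$ and $\tau$. They never depend on $n$, $d$ or $H$.

### 2.3 Risk approximations

**Theorem 2.1.** *Let D1 hold and let $H\in\mathcal S$. There is a nonrandom $a$, equal to $0$ if $t=1$, such that*
$$P\Big\{\big|t^{-1}\log\hat f_H(X)-\log f_{\bar H}(X)-a\big|>C\varepsilon\sqrt D\Big\}\le C\varepsilon. \tag{1}$$
*If D2a or D2b also holds, then*
$$E\,\mu\big(\check{\mathcal L}_{\tau,H}\,\triangle\,\mathcal L_\tau[f_{\bar H}]\big)\le C\varepsilon. \tag{2}$$

By (2), $\mathrm{HDR}(H)=\mu(\mathcal L_\tau\triangle\mathcal L_\tau[f_{\bar H}])+O(\varepsilon)$. The leading term is pure bias, and the sample size enters it only through the constraint $J(\bar H)\le\log n$. The next theorem gives its order.

**Theorem 2.2.** *Let $d\ge2$.*

*(a) Let D1 hold and let $H\in\mathcal S$ have condition number at most $\chi$. With $C$ depending also on $\chi$,*
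$$\mathrm{HDR}(H)\le C\big(\|H\|+n^{-2/d}+d^{-1/2}\log^2d\big).$$
*The first term is absent for the nearest neighbor region.*

*(b) Let $V(x)=\sum_jv(x_j)$ and $EX=0$. Suppose that $v\in C^3$, that $v'''$ is bounded, and that $1\le v''\le\kappa$, where $\kappa>1$ and each extreme value is taken on an interval. Then for every positive definite $H$, with constants depending on $v$ and $\tau$,*
$$\mathrm{HDR}(H)\ge c\,n^{-2/d}-C\varepsilon.$$

For level sets we obtain matching bounds at every density satisfying D1, with no condition on the effective rank.

**Theorem 2.3.** *Let D1 hold, let $d\ge C$, and put $\Delta=dn^{-4/d}$. Then*
$$\mathrm{LS}(2n^{-2/d}I)\le C(\Delta+\log^2d)/\sqrt d,$$
*while for every $H\in\mathcal S$,*
$$P\{\hat f_H(X)\ge e^{-c\Delta}f_0(X)\}\le Ce^{-c\sqrt\Delta}. \tag{3}$$
*If $\Delta\ge\log^3d$, then $\inf_{H\in\mathcal S}\mathrm{LS}(H)\asymp\min(1,\sqrt d\,n^{-4/d})$. As $d\to\infty$, this infimum tends to $0$ if and only if $n^{1/d}/d^{1/8}\to\infty$.*

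Suppose that $n^{1/d}\to\infty$ and $n^{1/d}=o(d^{1/4})$. By (3), the $L^1$ error of the KDE tends to its largest possible value, $2$, for all $H\in\mathcal S$. The calibrated regions are nevertheless consistent whenever $H$ is well conditioned and tends to zero.

We next describe the estimator at subexponential sample sizes.

**Corollary 2.1.** *Let D1 hold, let $H\in\mathcal S$, and let $\mathcal E$ be the ellipsoid $\{x'H^{-1}x\le q\}$ of probability $1-\tau$. Then*
$$E\,\mu(\check{\mathcal L}_{\tau,H}\triangle\mathcal E)\le C\big(\varepsilon+\sqrt{(\log n)/r}\,\big).$$

So when $1\ll\log n\ll r$, kernel and nearest neighbor novelty detectors only measure distance from the mean, however small the bandwidth. This agrees with the link between nearest neighbors and centrality reported by Radovanović, Nanopoulos and Ivanović (2010).

For independent coordinates the risk has a closed form. Let $z$ be the standard normal $(1-\tau)$-quantile and put
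$$\mathcal R(\theta)=\frac1\pi\int_0^\theta\exp\Big(-\frac{z^2}{1+\cos u}\Big)du,\qquad 0\le\theta\le\pi .$$

**Corollary 2.2.** *Let D1 and D2b hold. Uniformly in $f_0$ and $H\in\mathcal S$, as $m\to\infty$,*
$$\mathrm{HDR}(H)=\mathcal R(\theta)+o(1),\qquad \cos\theta=\operatorname{corr}\{\log f_0(X),\log f_{\bar H}(X)\}.$$

## 3 Bandwidth selection methodology

Theorem 2.2 suggests a procedure with no scale parameter and no pilot estimator.

1. For each $X_i$, compute the distance to the nearest other observation.
2. Let $\hat\rho$ be the $\lceil n(1-\tau)\rceil$th smallest of these distances.
3. Report the union of the balls of radius $\hat\rho$ about the observations.

For i.i.d. coordinates this rule also attains the best leading constant among diagonal matrices of diverging effective rank. Let $N=(2\pi e)^{-1}\exp\{2EV(X)/d\}$ be the entropy power of $f_0$. Under D1, $\kappa^{-1}\le N\le1$ (Stam, 1959).

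For a univariate density $p$, let $j(h)$ be the univariate version of $J$. Let $\vartheta(h)\in[0,\pi]$ be the angle whose cosine is the correlation of $\log p$ and $\log(p*\phi_h)$ under $p$. Put
$$\gamma=\min_{b\in\mathbb R}\frac{\operatorname{sd}_p\{p''/(2p)-b\log p\}}{\operatorname{sd}_p(\log p)} .$$

**Corollary 3.1.** *Let the coordinates be i.i.d. with a fixed non-normal density $p$ that satisfies D1 in dimension one. Let $d\to\infty$ and $(\log n)/d\to\alpha\in(0,\infty)$, and define $h_\alpha$ by $j(h_\alpha)=\alpha$.*

*(a) Uniformly in $h\ge0$, $\mathrm{HDR}(hI)\to\mathcal R\{\vartheta(\max(h,h_\alpha))\}$.*

*(b) For all large $\alpha$, the minimizers of this limit are exactly the points of $[0,h_\alpha]$. Moreover $\gamma>0$, and as $\alpha\to\infty$ the minimum is asymptotic to*
$$\pi^{-1}e^{-z^2/2}\,\gamma N e^{-2\alpha}. \tag{4}$$

*(c) For every sequence of diagonal matrices with $r\to\infty$, $\liminf\mathrm{HDR}(H)$ is at least $1-o(1)$ times (4). Here $o(1)$ is as $\alpha\to\infty$ and does not depend on the sequence.*

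**Remark 3.1.** In this setting Corollary 2.2 also quantifies dimension reduction. Apply the nearest neighbor rule to a fraction $\beta$ of the coordinates, giving the others vanishing weight. The limiting risk is then $\mathcal R(\theta)$ with $\cos\theta=\sqrt\beta\cos\vartheta(h_{\alpha/\beta})$. The best fraction is the one that maximizes this expression.

The plug-in level behaves very differently from the calibrated one.

**Proposition 3.1.** *Let D1 hold, with $d\to\infty$, $n^{1/d}\to\infty$ and $n^{1/d}=o(d^{1/4})$. Let $H=hI$ with $h\to0$, and put $h_0=Nn^{-2/d}$. Then*
$$E\,\mu(\mathcal L_\tau\triangle\hat{\mathcal L}_{\tau,H})\to\begin{cases}1-\tau&\text{if }\limsup h/h_0<1,\\ \tau&\text{if }\liminf h/h_0>1.\end{cases}$$

In this regime, a fixed relative error in the bandwidth makes the plug-in region no better than the empty set or the whole space. The calibrated region is consistent for all of these bandwidths.

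## 4 Discussion

The expansions of Doss and Weng (2018) apply for fixed $d$, and our bounds are informative only for large $d$, so neither contains the other. In fixed dimension, estimating the level is an extra complication. In high dimension it removes the main error of the KDE, which is a common affine distortion of the log-density. Several questions remain.

(A) (Other estimators.) Our lower bounds concern Gaussian KDEs and nearest neighbor regions, and they are not minimax bounds. On a class of densities with Lipschitz score, the distribution can be learned from subexponentially many observations (arXiv:2612.27425).

(B) (Shape.) We do not treat data-dependent matrices. Our HDR results say nothing when the effective rank stays bounded. For full matrices we have the order of the risk but not the best constant.

(C) (Dependence.) Independence of the sample is used only in variance bounds and for empirical quantiles. It would be useful to extend Theorem 2.1 to Markov chain output.

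## A Proof of main results

### A.1 Proof of Theorem 2.1

Assumption D1 is in force throughout the appendices. The standard facts (B.1)–(B.3) are listed in Appendix B.

Given $A\in\mathcal A$ and $x$, let $\pi=\pi_{x,A}$ have mean $\bar y$ and covariance $\Sigma$. Put
$$Q(y)=\tfrac12(y-x)'A(y-x),\qquad \Lambda_A(x)=-\log\int e^{-Q}d\mu,\qquad K_A(x)=\mathrm{KL}(\pi\|\mu)=\Lambda_A(x)-E_\pi Q .$$
Let $B=A(I+A)^{-1}$ and $D=\operatorname{tr}B^2$. When $A=\bar H^{-1}$ these agree with Subsection 2.1, and $\Lambda_A=-\log f_{\bar H}-\frac12\log\det(2\pi\bar H)$. Differentiation and integration by parts give
$$\nabla\Lambda_A=A(x-\bar y)=E_\pi\nabla V,\qquad \nabla^2\Lambda_A=A-A\Sigma A. \tag{A.1}$$

**Lemma A.1.** *The following hold for all $x$ and $A\in\mathcal A$.*

*(a) $\operatorname{Var}_\pi g\le(\kappa+2)E_\pi|(I+A)^{-1/2}\nabla g|^2$, and $(\kappa I+A)^{-1}\preceq\Sigma\preceq(\kappa+2)(I+A)^{-1}$.*

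*(b) $|\nabla^2\Lambda_A(x)u|\le C|Bu|$ for all $u$.*

*(c) Each of $|\bar y|^2$, $|\nabla\Lambda_A|^2$, $E_\pi|(I+A)^{-1/2}\nabla Q|^2$, $\operatorname{Var}_\pi Q$ and $|\nabla K_A|^2$ is at most $C(D+|Bx|^2)$.*

*(d) $0\le-\partial_s^2\Lambda_{sA}(x)\le C(\operatorname{tr}A^2+|Ax|^2)$ for $s>0$.*

*(e) If $A=H^{-1}$, then $cD\le J(H)\le C\operatorname{tr}A^2$, and $s\mapsto J(sH)$ is a decreasing bijection of $(0,\infty)$.*

Concentration alone would locate $t^{-1}\log\hat f_H$ only to within $\sqrt D$, which is the scale we need to resolve. The next lemma takes the place of a local limit theorem.

**Lemma A.2.** *Let $\nu=e^{-U}dy$ have mean zero, Poincaré constant at most $M$, and $\|\nabla^2U\|\le M$. Let $0\preceq B\preceq I$ and $D=\operatorname{tr}B^2$. Suppose that $F\in C^2$ satisfies*
$$\|\nabla^2F\|\le M,\qquad E_\nu|\nabla F|^2\le MD,\qquad E_\nu\, y'B\nabla F\ge D/M .$$
*With constants depending only on $M$, if $1\le k\le c\sqrt D$ and $|q-E_\nu F|\le k\sqrt D$, then*
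$$\nu(q\le F\le q+1)\ge e^{-Ck^2}/\sqrt D .$$

Now take $A=\bar H^{-1}$, $\Lambda=\Lambda_A$ and $J=J(\bar H)$. We may assume that $m$ is large. Condition on $X=x$, and let $\iota=\Lambda(x)-Q=\log(d\pi/d\mu)$ and $\iota_i=\iota(X_i)$. Since $\phi_H(x-y)=\det(2\pi H)^{-1/2}e^{-tQ(y)}$,
$$t^{-1}\log\hat f_H(x)=\log f_{\bar H}(x)+a+R,\qquad R=\frac1t\log\sum_ie^{t\iota_i}-\log n,$$
where
$$a=\tfrac12\log\det(2\pi\bar H)-\tfrac1{2t}\log\det(2\pi H)+(1-\tfrac1t)\log n .$$
For the nearest neighbor region the corresponding identity is $-\min_iQ(X_i)=-\Lambda(x)+\log n+R$, with $R=\max_i\iota_i-\log n$.

The variable $|BX|$ has mean at most $\sqrt D$ and variance at most $\|B\|^2$. At the cost of probability $1/r$, we may therefore assume that $|Bx|\le2\sqrt D$. Let $c_1$ be a small constant.

*Case 1: $D\ge c_1m$.* We have $e^R\le n^{-1}\sum e^{\iota_i}$, and the right side has mean one. So $R\le\log D$ except with probability $1/D$.

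For the lower bound, (B.2) and Lemma A.1(c) give $\|K_A-J\|_p\le Cp(\sqrt D+p)$. Taking $p=\log D$, we may assume that $|K_A(x)-J|\le C\sqrt D\log D$, at the cost of probability $1/D$. Note that $K_A(x)=E_\pi\iota$.

Apply Lemma A.2 to $\pi$ and $F=Q$ in the coordinates $\tilde y=(I+A)^{1/2}(y-\bar y)$. In these coordinates $\nabla^2F=B$, the potential has bounded Hessian, and
$$E\,\tilde y'B\nabla F=\operatorname{tr}(B^2\operatorname{Cov}\tilde y)\ge D/\kappa .$$
The other hypotheses follow from Lemma A.1(a) and (c). With $k=C\log D$ we obtain $C_1\ge1$ such that
$$\pi(J-u-1\le\iota\le J-u)\ge p_0:=e^{-C_1\log^2D}\qquad\text{for all }0\le u\le\sqrt D .$$

Take $u=2C_1\log^2D$, call this probability $p_1$, and set
$$S=n^{-1}\sum_ie^{\iota_i}1\{J-u-1\le\iota_i\le J-u\}.$$
Then $ES=p_1$ and $\operatorname{Var}S\le n^{-1}e^{J-u}p_1\le p_0^2p_1$. Hence $S\ge p_0/2$ except with probability $4p_0$. On this event there are two possibilities.

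- If $t=1$, then $R\ge\log S\ge\log(p_0/2)$.
- If $t>1$, then $J=\log n$, and $S>0$ gives $R\ge\max_i\iota_i-\log n\ge-u-1$.

Thus $|R|\le C\log^2D\le C\varepsilon\sqrt D$ except with probability $C/D$.

*Case 2: $D<c_1m$.* Now $\|B\|^2=D/r\le1/4$, so $A\preceq2B$. Lemma A.1(e) gives $J\le CD<\log n$, and hence $t=1$. By Lemma A.1(d),
$$\operatorname{Var}_\mu e^{\iota}=e^{2\Lambda_A(x)-\Lambda_{2A}(x)}-1\le CDe^{CD}\le CD\sqrt n .$$
So $|e^R-1|\le n^{-1/8}\sqrt D$ except with probability $Cn^{-1/4}$. Since $n\ge e^m$, this proves (1).

The same argument applies to a KDE built from $n-1$ observations, with the same $\bar H$ and $a$. The variance bounds at most double. The centering changes by at most $\log2$, and only when $t>1$, which is in Case 1.

Three more lemmas take us from functions to sets.

**Lemma A.3.** *Let $b,D>0$. Let $U,g\in C^2$ have Hessians of operator norm at most $Mb$, and suppose that*
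$$\|\nabla^2U\|_F^2\le MD,\qquad E|\nabla g|^2\le MD,\qquad D/M\le E|\nabla U|^2\le MD .$$
*Then for all $q$ and $\delta\ge0$, with $C$ depending on $M$ and $\kappa$,*
$$\mu(|U-q|\le|g|+\delta)\le C(b+\delta+\|g\|_2)/\sqrt D .$$

**Lemma A.4.** *Let $\delta=C\varepsilon\sqrt D$ be the error bound in (1). Suppose that $\Lambda-U-g$ is constant and that $\sup_q\mu(|U-q|\le|g|+\delta)\le\eta$. Then $E\,\mu(\check{\mathcal L}_{\tau,H}\triangle\mathcal L_\tau[-U])\le C(\eta+\varepsilon)$.*

**Lemma A.5.** *In dimension one, $\operatorname{Var}\Lambda_A(X)\ge cB^2$ and $\operatorname{Var}V(X)\ge c$. In any dimension, under D2a or D2b, $E|\nabla\Lambda_A|^2\ge cD$.*

By Lemmas A.1 and A.5, Lemma A.3 applies with $U=\Lambda$, $g=0$ and $b=\|B\|$. It gives $\eta\le C(r^{-1/2}+\varepsilon)\le C\varepsilon$, and Lemma A.4 yields (2). ∎

We record one more consequence of Lemma A.2, applied with $\nu=\mu$, $F=V$ and $B=I$. The quantile $q_\tau=-\log f_{\tau,0}$ lies within $C\sqrt d$ of $EV$. Summing over disjoint unit intervals, for $d\ge C$ and $\Gamma\ge3$ we get
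$$\mu(q_\tau-\Gamma<V<q_\tau)\ge c\min(1,\Gamma/\sqrt d). \tag{A.2}$$

### A.2 Proof of Theorem 2.2

**Lemma A.6.** *Let $H\in\mathcal S$, $h=\|H\|$ and $V_H=-\log f_H$. Then*
$$\operatorname{sd}(V_H-V)\le Ch\sqrt d,\qquad |E(V_H-V)|\le Ch^2d,\qquad \Big|J(H)-\frac d2\log\frac{N}{(\det H)^{1/d}}\Big|\le Ch^2d .$$

*Part (a).* We may assume that $\chi n^{-2/d}$ is small. Then $\varepsilon\le Cd^{-1/2}\log^2d$. By Lemma A.6, the multiple $H_1$ of $H$ with $(\det H_1)^{1/d}=2n^{-2/d}$ has $J(H_1)<\log n$. Hence $\|\bar H\|\le\max(\|H\|,2\chi n^{-2/d})$.

Apply Lemma A.3 with $U=V$, with $g$ the centered version of $V_{\bar H}-V$, and with $(b,D)=(1,d)$. The resulting bound is $C(\|\bar H\|+\varepsilon)$. Lemma A.4 finishes the proof.

*Part (b).* Assumptions D1 and D2a hold for the full cone. Keep $A=\bar H^{-1}$, and put $W=I-B=(I+A)^{-1}$ and $\eta=\operatorname{tr}W/d$. The Gaussian bound on entropy gives
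$$K_A(x)\ge-\tfrac12\log\det(2\pi e\Sigma)-\log\sup f_0\ge-\tfrac12\log\det W-Cd .$$
Since $J(\bar H)\le\log n$, it follows that $\eta\ge(\det W)^{1/d}\ge cn^{-2/d}$.

Let $L'=\mathcal L_\tau[f_{\bar H}]$, which is a sublevel set of $\Lambda$. By (2), it suffices to prove that $\mu(\mathcal L_\tau\triangle L')\ge c\eta$ whenever $\eta\ge C_0r^{-1/2}$, for a large constant $C_0$. We construct a small displacement that raises $V$ and lowers $\Lambda$.

By (A.1) and the Brascamp–Lieb and Cramér–Rao inequalities,
$$B\preceq\nabla^2\Lambda\preceq\kappa(I+\kappa\bar H)^{-1}\preceq\kappa B-(\kappa-1)WB. \tag{A.3}$$
Let $\rho_1$ and $\rho_2$ be smooth, compactly supported probability densities on intervals where $v''=1$ and $v''=\kappa$, respectively. Put $\psi=(\kappa\rho_1-\rho_2)'e^v$ and $\Psi(x)=(\psi(x_j))_{j\le d}$. Integration by parts gives
$$E\,\psi(X^{(j)})\,\partial_jF(X)=E\int(\rho_2-\kappa\rho_1)(s)\,\partial_j^2F(X^{(1)},\dots,s,\dots,X^{(d)})\,ds,$$
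where $X^{(j)}$ is the $j$th coordinate and $s$ occupies position $j$. Thus $E\,\Psi\cdot\nabla V=0$, and (A.3) gives $E\,\Psi\cdot\nabla\Lambda\le-(\kappa-1)\operatorname{tr}WB$.

For symmetric $G$ we also have $E(G\nabla V)\cdot\nabla F=E\operatorname{tr}(G\nabla^2F)$. Define
$$G=W-\frac{\eta}{2\kappa}\sqrt{\frac dD}\,B,\qquad w=\frac1{\sqrt d}\Big(G\nabla V+\frac{\kappa}{\kappa-1}\Psi\Big).$$
Using (A.3) and $\operatorname{tr}B\le\sqrt{dD}$, we obtain
$$E\,w\cdot\nabla V\ge\tfrac12\eta\sqrt d,\qquad E\,w\cdot\nabla\Lambda\le-\eta\sqrt D/(2\kappa). \tag{A.4}$$

We have $\|G\|_F\le2\sqrt d$ and $\|G\|\le2\sqrt{d/r}$. Hence $\|\nabla w\|\le Cr^{-1/2}$, and $\|\nabla w\|_F$, $|\nabla\operatorname{div}w|$ and $\|w\|_2$ are bounded by $C$. Furthermore,
$$|\nabla(w\cdot\nabla V)|\le Cd^{-1/2}(|G\nabla V|+|\nabla V|)+C|w|,\qquad |\nabla(w\cdot\nabla\Lambda)|\le Cr^{-1/2}|\nabla\Lambda|+C\|B\||w| .$$
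The right sides have $L^2$ norms at most $C$ and $C\|B\|$, respectively. By (B.1) and the Poincaré inequality, the function
$$\zeta=|\nabla^*w|+|w|+|w\cdot\nabla V-E\,w\cdot\nabla V|+\|B\|^{-1}|w\cdot\nabla\Lambda-E\,w\cdot\nabla\Lambda|$$
therefore satisfies $\|\zeta\|_2+\|\nabla\zeta\|_2\le C$.

Let $\Gamma=\eta\sqrt d/4$ and $S=\{q_\tau-\Gamma<V<q_\tau\}$. By (A.2), $\mu(S)\ge c\eta$. Let $\Phi$ be $V-q_\tau$ truncated to $[-\Gamma,0]$, and apply (B.1) to the function $\Phi\zeta$ and the field $x$. Since $x\cdot\nabla V=d+\nabla^*x$ and $\|\nabla^*x\|_2\le C\sqrt d$, this gives
$$d\,E\,\zeta1_S\le C(\Gamma+1)\sqrt d .$$
So there is a constant $M$, not depending on $C_0$, such that $S'=S\cap\{\zeta\le M\}$ has probability at least $c\eta$.

Let $T(x)=x+w(x)$, which is a diffeomorphism because $\|\nabla w\|\le1/2$. For $x\in S'$ and large $C_0$, (A.4) and Taylor's formula give
$$V(Tx)\ge V(x)+2\Gamma-M>q_\tau,\qquad \Lambda(Tx)\le\Lambda(x)-\frac{\eta\sqrt D}{2\kappa}+\|B\|(M+\kappa M^2)\le\Lambda(x).$$
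Thus $S'\setminus L'\subset\mathcal L_\tau\setminus L'$ and $T(S'\cap L')\subset L'\setminus\mathcal L_\tau$. On $S'$ we also have
$$V(x)-V(Tx)+\log\det\nabla T\ge-\nabla^*w-\kappa|w|^2-\|\nabla w\|_F^2\ge-C .$$
So $T$ reduces the probability of a subset of $S'$ by at most a constant factor. Therefore $\mu(\mathcal L_\tau\triangle L')\ge c\,\mu(S')\ge c\eta$. ∎

### A.3 Proof of Theorem 2.3

For the upper bound we may assume that $n^{-2/d}$ is small. Then $H=2n^{-2/d}I$ has $t=1$ by Lemma A.6, and $g=V_H-V$ has $\|g\|_2\le C(1+\Delta)$. Outside the event in (1), a misclassified point satisfies $|V-q_\tau|\le|g|+C\log^2d$. Lemma A.3 gives the bound.

To prove (3), let $W=H(I+H)^{-1}$ and let $c_0$ be small.

*Case 1: $(\det W)^{1/d}\le c_0n^{-2/d}$.* On the ball $|x|\le2\sqrt d$ we have $f_0\le C^d\phi_I$, by (B.3). For every $y$,
$$\int\{\phi_H(x-y)\phi_I(x)\}^{1/2}dx\le2^{d/2}(\det W)^{1/4}.$$
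Subadditivity of the square root now gives
$$\int_{|x|\le2\sqrt d}(\hat f_Hf_0)^{1/2}\le C^d\sqrt n\,(\det W)^{1/4}\le e^{-2d}.$$
By Markov's inequality and (B.2), $P\{\hat f_H(X)\ge e^{-2d}f_0(X)\}\le e^{-d}+Ce^{-c\sqrt d}$. Since $\Delta\le d$, this implies (3).

*Case 2: otherwise.* Now $\omega:=\operatorname{tr}W^2\ge c_0^2\Delta$. Let $F(x)=x'Wx/2$ and $S=\{F\le EF(X)+\omega/8\}$. By (B.2), $\|F-EF\|_p\le Cp(\sqrt\omega+p)$, so $\mu(S^c)\le Ce^{-c\sqrt\omega}$.

For $0<\theta<1$ put $A=\theta W(I+\theta WH)^{-1}$. A Gaussian integral gives
$$\int e^{-\theta F}f_H=\det(I+\theta WH)^{-1/2}e^{-\Lambda_A(0)} .$$
Lemma A.1(d) gives $\Lambda_A(0)\ge\frac12\operatorname{tr}(A\operatorname{Cov}X)-C\theta^2\omega$. Let $w_j$ and $y_j\ge\theta w_j^2$ be corresponding eigenvalues of $W$ and $\theta WH$. Since $\operatorname{Cov}X\preceq I$,
$$\log\int e^{-\theta(F-EF(X))}f_H\le\frac12\sum_j\Big\{\frac{\theta w_jy_j}{1+y_j}-\log(1+y_j)\Big\}+C\theta^2\omega\le-\frac{\theta(1-\theta)^2}2\omega+C\theta^2\omega .$$
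For a small constant $\theta$ the right side is at most $-\theta\omega/4$. Hence $E\int_S\hat f_H\le e^{-\theta\omega/8}$. By Markov's inequality,
$$P\{X\in S,\ \hat f_H(X)\ge e^{-\theta\omega/16}f_0(X)\}\le e^{-\theta\omega/16},$$
which proves (3).

A point with $q_\tau-c\Delta<V<q_\tau$ and $\hat f_H<e^{-c\Delta}f_0$ is misclassified. For $\Delta\ge\log^3d$, (A.2) and (3) therefore give $\mathrm{LS}(H)\ge c\min(1,\Delta/\sqrt d)$. The remaining assertions follow by comparing this with the upper bound. ∎

## B Additional facts and proofs

We use the following standard facts; see Bakry, Gentil and Ledoux (2014).

For a probability measure $e^{-U}dy$ with $\nabla^2U$ bounded and a Lipschitz field $w\in L^2$, put $\nabla^*w=w\cdot\nabla U-\operatorname{div}w$. Then
$$E\,g\nabla^*w=E\,w\cdot\nabla g,\qquad E(\nabla^*w)^2=E\operatorname{tr}\{(\nabla w)^2\}+E\,w'\nabla^2Uw. \tag{B.1}$$
The covariance of this measure is at least $(E\nabla^2U)^{-1}$ (Cramér–Rao). If $\nabla^2U\succeq G\succ0$, then $\operatorname{Var}g\le E\,\nabla g'G^{-1}\nabla g$ (Brascamp–Lieb).

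The Poincaré inequality for $\mu$ implies (Milman, 2009)
$$\|g-Eg\|_p\le Cp\,\|\nabla g\|_p,\qquad p\ge2. \tag{B.2}$$

Finally, D1 gives
$$\kappa^{-1}I\preceq\operatorname{Cov}X\preceq I,\qquad \operatorname{Var}V\le E|\nabla V|^2\le\kappa d,\qquad \sup f_0\le(\kappa/2\pi)^{d/2}. \tag{B.3}$$
The last bound comes from integrating $f_0(x+y)\ge f_0(x)e^{-y\cdot\nabla V(x)-\kappa|y|^2/2}$ over $y$.

### B.1 Proofs of Corollaries 2.1 and 2.2

For Corollary 2.1, Lemma A.1(e) gives $\|B\|^2=D/r\le C(\log n)/r$. We may assume that this is at most $1/4$, so that $B\preceq A\preceq2B$ for $A=\bar H^{-1}$. Let $U=x'Ax/2$, and let $g$ be the centered version of $\Lambda-U$. By (A.1), $\nabla g=-A\bar y$. Hence $\|g\|_2\le\|\nabla g\|_2\le C\|B\|\sqrt D$. Also $D/\kappa\le E|\nabla U|^2\le4D$. Now apply Lemmas A.3 and A.4 with $b=\|B\|$.

For Corollary 2.2, both $V(X)$ and $\Lambda(X)$ are sums of independent terms. By Lemmas A.1(c) and A.5 and by (B.2), the $j$th term of $\Lambda$ has variance at least $cB_{jj}^2$ and third absolute central moment at most $CB_{jj}^3$. The Lyapunov ratios of $\Lambda$ and $V$ are thus at most $Cr^{-1/2}$ and $Cd^{-1/2}$.

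Along any sequence on which the correlation converges to some $\rho$, the standardized pair converges to a normal pair $(Z_1,Z_2)$ with correlation $\rho$. Both standardized quantiles converge to $z$. By (2), the risk converges to $2P(Z_1\le z<Z_2)$. This quantity vanishes at $\rho=1$ and has derivative $-\pi^{-1}(1-\rho^2)^{-1/2}e^{-z^2/(1+\rho)}$, so it equals $\mathcal R(\arccos\rho)$. ∎

### B.2 Proof of Corollary 3.1

Write $p=e^{-v}$, $p_h=p*\phi_h$ and $v_h=-\log p_h$. Then
$$2\partial_hv_h=v_h''-(v_h')^2=-p_h''/p_h .$$
This is continuous in $h\ge0$, and it is bounded by $C(1+x^2)$ by Lemma A.1. So $h\mapsto v_h$ is continuously differentiable in $L^2(p)$. In particular $\vartheta$ is continuous. Part (a) follows from Corollary 2.2 and the identity $J(hI)=d\,j(h)$.

Splitting $v_h$ into its components along and orthogonal to $v$, modulo constants, shows that $(\tan\vartheta)'(h)\to\gamma$ as $h\to0$ if $\gamma>0$. We need two rigidity facts.

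*First, $\gamma>0$.* Otherwise $(v')^2-v''=av+b$ for constants $a$ and $b$. Then $\{(v')^2-av-b-a/2\}e^{-2v}$ has derivative zero. It is integrable, so it vanishes. This gives $v''=a/2$, and $p$ would be normal.

*Second, $\inf_{h\ge h_1}\vartheta(h)>0$ for each $h_1>0$.* As $h\to\infty$, (A.1) and Lemma A.1(c) show that $hv_h\to x^2/2$ in $L^2(p)$ modulo constants. So $\vartheta(h)$ has a positive limit. It remains to exclude $v_h=\beta v+\text{const}$ for some $h,\beta>0$.

Suppose this identity holds, and let $\sigma=\sup v''>0$. The Cramér–Rao bound and (A.1) give $v_h''\le\sigma/(1+\sigma h)$, so
$$\beta h\sigma\le1-\beta .$$
Let $(Y,Z)$ have the symmetric density proportional to $p(y)\phi_h(y-z)p(z)$. Then $Y$ has density proportional to $e^{-(1+\beta)v}$, and
$$E(Y-Z\mid Y)=h\beta v'(Y),\qquad \operatorname{Var}(Z\mid Y)=h-h^2\beta v''(Y).$$
We compute $E(Y-Z)^2$ once as $2E\,Y(Y-Z)$ and once by conditioning on $Y$. After integration by parts,
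$$\frac{2h\beta}{1+\beta}=h-\frac{h^2\beta}{1+\beta}Ev''(Y).$$
Thus $\beta hEv''(Y)=1-\beta\ge\beta h\sigma$. This forces $v''\equiv\sigma$, a contradiction.

So $\vartheta$ is strictly increasing near zero, satisfies $\vartheta(h)\sim\gamma h$, and is bounded away from zero elsewhere. Lemma A.6 gives $h_\alpha\sim Ne^{-2\alpha}$. Since $\mathcal R(\theta)\sim\pi^{-1}e^{-z^2/2}\theta$ as $\theta\to0$, part (b) follows.

For (c), put
$$s(h)=\min_{b\ge0}\frac{\operatorname{Var}(v-bv_h)}{\operatorname{Var}v}=\sin^2\min\{\vartheta(h),\pi/2\}.$$
Let $\bar h_i$ be the diagonal entries of $\bar H$. By independence, the angle in Corollary 2.2 satisfies
$$\sin^2\min(\theta,\pi/2)\ge\bar s:=d^{-1}\sum_is(\bar h_i).$$
Also $d^{-1}\sum_ij(\bar h_i)\le\alpha_d:=(\log n)/d$.

Given $\eta>0$, choose $h_1$ such that $s(h)\ge(1-\eta)\gamma^2N^2e^{-4j(h)}$ for $h\le h_1$. Let $q$ be the fraction of the $\bar h_i$ that exceed $h_1$. If $q\ge\alpha^{-2}$, then $\bar s\ge\alpha^{-2}\inf_{h\ge h_1}s(h)$, which is of larger order than $e^{-4\alpha}$. Otherwise Jensen's inequality gives
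$$\bar s\ge(1-\eta)(1-q)\gamma^2N^2e^{-4\alpha_d/(1-q)} .$$
Let $d\to\infty$, then $\alpha\to\infty$, and then $\eta\to0$. ∎

### B.3 Proof of Proposition 3.1

Let $Y=X_I+\sqrt hZ$, where $I$ is uniform on $\{1,\dots,n\}$ and $Z$ is standard normal. The plug-in level $\hat\ell$ is the conditional $\tau$-quantile of $\hat f_H(Y)$ given the sample. So a nonrandom bound that holds for $\hat f_H(Y)$ with probability tending to one holds for $\hat\ell$ in the same sense. The term with index $I$ satisfies
$$\log\{n^{-1}\phi_H(Y-X_I)\}=-EV-\tfrac d2\log(h/h_0)+O_p(\sqrt d).$$

Suppose that $\limsup h/h_0<1$. Then $\log\hat\ell$ exceeds $-EV$ by a positive multiple of $d$, with probability tending to one. The ratio $\hat f_H(X)/f_0(X)$ has mean one, so $\log\hat f_H(X)\le-EV+O_p(\sqrt d)$. Hence $E\mu(\hat{\mathcal L}_{\tau,H})\to0$.

Suppose that $\liminf h/h_0>1$, so that $h\sqrt d\to\infty$. Given $(I,Y)$, the other terms of $\hat f_H(Y)$ have total mean at most $f_H(Y)$. The density $f_H$ has Poincaré constant at most $1+h$ and Fisher information at most $\kappa d$. Together with the entropy power inequality, this gives
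$$\log f_H(Y)\le-EV-\tfrac d2\log(1+h)+O_p(\sqrt d).$$
So $\log\hat\ell\le-EV-dh/4$ with probability tending to one. On the other hand, Lemma A.6 gives $t=1$, and with (1) it gives
$$\log\hat f_H(X)=-EV+O(h^2d)+O_p(\sqrt d).$$
Hence $E\mu(\hat{\mathcal L}_{\tau,H})\to1$.

In both cases $\mu(\mathcal L_\tau)\to1-\tau$ by Lemma A.3, and the result follows. ∎

## C Proof of intermediate results

*Proof of Lemma A.1.* (a) We use the $L^2$ method, as in Helffer (1998). Let $Lu=\nabla^*\nabla u$ under $\pi$, for $u\in C_c^\infty$. The Poincaré inequality gives $E(Lu)^2\ge E|\nabla u|^2$, and (B.1) gives $E(Lu)^2\ge E\,\nabla u'(A-\kappa I)\nabla u$. Combining them,
$$(\kappa+2)E(Lu)^2\ge E\,\nabla u'(I+A)\nabla u .$$
By Cauchy–Schwarz,
$$(E\,gLu)^2\le(\kappa+2)\,E|(I+A)^{-1/2}\nabla g|^2\;E(Lu)^2 .$$
The functions $Lu$ are dense among centered $L^2$ functions, so the variance bound follows. Linear $g$ give the upper bound on $\Sigma$, and the lower bound is Cramér–Rao.

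(b) The derivative of $E_\pi g$ with respect to $x$ in direction $u$ is
$$\operatorname{Cov}_\pi(g,u'Ay)=E_\pi\partial_ug-\operatorname{Cov}_\pi(g,\partial_uV). \tag{C.1}$$
For 1-Lipschitz $g$, the left form is at most $|Au|$ in absolute value and the right form is at most $(1+\kappa)|u|$. Write $A=A_1+A_2$, where $A_1$ carries the eigenvalues greater than one. Both parts lie in $\mathcal A$. Use the right form on the range of $A_1$ and the left form on its orthogonal complement. This bounds the derivative by $C|Bu|$. Taking for $g$ the directional derivatives of $V$ and using (A.1) proves (b).

(c) We claim that for 1-Lipschitz $g$,
$$|E_\pi g-E_\mu g|\le C(\sqrt D+|Bx|). \tag{C.2}$$
Let $\tilde X$ be the projection of $X$ on the range of $A_1$, plus independent normal noise whose covariance is the pseudo-inverse of $A_1$. Then $\pi_{\tilde X,A_1}$ is the conditional law of $X$ given $\tilde X$, so it averages to $\mu$. Also $E|B\tilde X|^2\le2D$. The Lipschitz bound in (b) thus proves (C.2) for $\pi_{x,A_1}$.

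Now move along $A_1+sA_2$, $0\le s\le1$, and let $\bar y_s$ be the mean of the tilt. The derivative of $E_\pi g$ in $s$ is $-\frac12\operatorname{Cov}_\pi\{g,(y-x)'A_2(y-x)\}$. By D1, its absolute value is at most
$$\|A_2\|_F+|A_2x|+|\bar y_s|\le2\sqrt D+2|Bx|+|\bar y_s| .$$
Taking $g$ linear and applying Gronwall's inequality bounds $|\bar y_s|$. Then (C.2) follows for all $g$.

Since $E_\mu y=E_\mu\nabla V=0$, (C.2) bounds $|\bar y|$ and $|\nabla\Lambda_A|$. Next,
$$E_\pi|(I+A)^{-1/2}\nabla Q|^2\le\operatorname{tr}(AB\Sigma)+|\nabla\Lambda_A|^2\le C(D+|Bx|^2),$$
and (a) then bounds $\operatorname{Var}_\pi Q$. Finally, (C.1) gives $\partial_uK_A=\partial_u\Lambda_A+\operatorname{Cov}_\pi(Q,\partial_uV)$, which bounds $|\nabla K_A|$.

(d) Let $\sigma_s^2$ be the variance of $sQ$ under $\pi_{x,sA}$. Then $-\partial_s^2\Lambda_{sA}=\sigma_s^2/s^2$. Apply (c) to $sA$.

(e) Let $w=B(y-\bar y)$. By (B.1) and (a),
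$$\operatorname{Cov}_\pi(Q,\nabla^*w)=\operatorname{tr}(AB\Sigma)\ge D/\kappa,\qquad E_\pi(\nabla^*w)^2\le CD .$$
So $\operatorname{Var}_\pi Q\ge cD$. Applied to $sA$, this gives $\sigma_s^2\ge c\min(1,s^2)D$. All the assertions now follow from (d) and the identity $K_{uA}(x)=\int_0^u\sigma_s^2\,ds/s$. ∎

*Proof of Lemma A.2.* The idea is to deform the measure slightly, as in Mermin–Wagner arguments and in Chatterjee (2019).

Put $w=By$ and $\varphi=w\cdot\nabla F$, so that $D/M\le E\varphi\le MD$. By the Poincaré inequality and (B.1), each of $|w|$, $\nabla^*w$, $F-EF$ and $\varphi-E\varphi$ has second moment at most $CD$. So all four are at most $C_1\sqrt D$ in absolute value on a set $G$ with $\nu(G)\ge1/2$.

Let $T_\theta y=y+\theta w$ for $|\theta|\le\theta_0=2M(C_1+2)k/\sqrt D$. If the constant $c$ in the statement is small, then $\theta_0$ is small and $D$ is large. For $y\in G$,
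$$\partial_\theta F(T_\theta y)=\varphi(y)+O(M\theta_0|w|^2)\in[D/(2M),\,2MD].$$
Hence $\theta\mapsto F(T_\theta y)$ crosses all of $[q,q+1]$, and it spends time at least $1/(2MD)$ there. For $y\in G$ we also have
$$U(y)-U(T_\theta y)+\log\det(I+\theta B)\ge-\theta\nabla^*w-M\theta^2|w|^2-\theta^2D\ge-Ck^2 .$$
A change of variables therefore gives, for each $\theta$,
$$\nu(q\le F\le q+1)\ge e^{-Ck^2}\nu\{y\in G:\ q\le F(T_\theta y)\le q+1\}.$$
Averaging over $\theta$ gives the lower bound $e^{-Ck^2}/(8MD\theta_0)$. The lemma follows after enlarging $C$. ∎

*Proof of Lemma A.3.* It suffices to treat $\delta>0$ and the open set $S=\{|U-q|<G\}$, where $G=|g|+\delta$. Let $\Phi$ be $U-q$ truncated to $[-G,G]$. Then $\nabla\Phi=\nabla U$ on $S$, and $\nabla\Phi=\pm\nabla G$ almost everywhere off $S$. Hence
$$E\,1_S|\nabla U|^2\le E\,\nabla\Phi\cdot\nabla U+E|\nabla g\cdot\nabla U| .$$
By (B.1), $\|\nabla^*\nabla U\|_2\le C\sqrt D$. So $E\,\nabla\Phi\cdot\nabla U$ and $|E\,\nabla g\cdot\nabla U|$ are both at most $C\sqrt D\,\|G\|_2$. By the Poincaré inequality, $\nabla g\cdot\nabla U$ and $|\nabla U|^2$ have standard deviations at most $Cb\sqrt D$. Therefore $\mu(S)\,E|\nabla U|^2\le C\sqrt D\,(b+\|G\|_2)$. ∎

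*Proof of Lemma A.4.* Put $G=|g|+\delta$. By the proof of (1), we can write $\check{\mathcal L}_{\tau,H}=\{T\le\hat q\}$, where $T$ is a nonrandom monotone transform of the KDE or of the nearest neighbor distance, and
$$P\{|T(X)-U(X)|>G(X)\}\le C\varepsilon .$$
Here $\hat q$ is the $\lceil n(1-\tau)\rceil$th smallest leave-one-out value $T_i$. The fraction $\beta$ of indices with $|T_i-U(X_i)|>G(X_i)$ has mean at most $C\varepsilon$.

With $\mu_n$ the empirical measure,
$$\mu_n(U-G\le\hat q)\ge1-\tau-\beta,\qquad \mu_n(U+G<\hat q)\le1-\tau+\beta .$$
These two sets bracket $\{U\le\hat q\}$, and their $\mu$-probabilities differ by at most $\eta$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to $U\pm G$, gives
$$E|\mu(U\le\hat q)-(1-\tau)|\le\eta+C\varepsilon+Cn^{-1/2}.$$

The sets $\{U\le\hat q\}$ and $\mathcal L_\tau[-U]$ are nested, and the second has probability within $\eta$ of $1-\tau$. Moreover,
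$$\{T\le\hat q\}\triangle\{U\le\hat q\}\subset\{|T-U|>G\}\cup\{|U-\hat q|\le G\}.$$
Since $n^{-1/2}\le C\varepsilon$, the lemma follows. ∎

*Proof of Lemma A.5.* Let $d=1$. On $[-9,9]$, both $V$ and $\Lambda_A/B$ are $C$-Lipschitz, by D1 and Lemma A.1(c). Since $\mu([-2,2])\ge3/4$, we have $f_0\ge c$ there. It thus suffices to bound the oscillation of $\Lambda_A/B$ on $[-9,9]$ from below.

If $A\le1/2$, then $\Lambda_A''\ge A/2$ by (A.1), which is enough. If $A>1/2$, the density proportional to $e^{-\Lambda_A}$ has mean zero and variance at most $3$. It gives $[-3,3]$ at least twice the mass of $[3,9]$, so the oscillation is at least $\log2$. This last argument also applies to $V$.

Under D2b, sum over coordinates and use $E|\nabla\Lambda_A|^2\ge\operatorname{Var}\Lambda_A$. Under D2a we have $\nabla^2\Lambda_A\succeq B$, so
$$D\le E\operatorname{tr}(B\nabla^2\Lambda_A)=E(B\nabla V)\cdot\nabla\Lambda_A\le\sqrt{\kappa D}\,\|\nabla\Lambda_A\|_2 .\qquad∎$$

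*Proof of Lemma A.6.* For $0<s\le1$ write $V_s=V_{sH}$ and $w_s=H\nabla V_s$. Lemma A.1 gives $\|\nabla^2V_s\|\le C$ and $E|\nabla V_s|^2\le Cd$. The heat equation gives
$$2\partial_sV_s=\operatorname{tr}(H\nabla^2V_s)-\nabla V_s'H\nabla V_s=-\nabla^*w_s+w_s\cdot\nabla(V-V_s).$$
On the right, the first term has mean zero and $L^2$ norm at most $Ch\sqrt d$, by (B.1). The second has standard deviation at most $Ch\sqrt d$, by the Poincaré inequality. Integrating in $s$ gives $\operatorname{sd}(V_s-V)\le Ch\sqrt d$. Consequently,
$$|2E\,\partial_sV_s|=|\operatorname{Cov}(\nabla^*w_s,V-V_s)|\le Ch^2d ,$$
and integrating again gives the second assertion.

Finally, (A.1) with $A=H^{-1}$ gives $E_\pi Q=d/2-\partial_sV_s|_{s=1}$. Hence
$$J(H)=EV_H-\tfrac12\log\det(2\pi eH)+E\,\partial_sV_s|_{s=1},$$
which yields the third assertion. ∎
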